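# How Far Depth Can Lower the Cost of Curvature in Hyperbolic Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. prove that gradient descent on a deep linear network with hyperbolic targets converges, from balanced initializations near the solution, under a step-size ceiling $O(S_K(R)^{-2})$, where $S_K$ is the Rauch factor. They show that the ceiling is tight for one layer. We determine how far it can be improved with more layers. For whitened, noise-free data and no bottleneck, we find the largest constant step that reaches a minimizer from a set of positive measure, at every depth $N\ge2$ and up to curvature-free factors. It scales as $S_K(R)^{-2/N}$ for collinear targets, and in general it depends on the parity of $N$.

We also find the best condition number of a minimizer, for an invertible $d\times d$ teacher, more than $d$ inputs in general position, and hidden widths at least $2d$. It is $\Theta(S_K(R_k)^2)$, where $R_k$ is the $k$-th largest target radius and $k=\min(\max(N-1,2),d+1)$. The lower bound holds at every width. Finally, on the one-sample example of Li et al. with two layers and a distant target, we prove that gradient descent converges from balanced initializations near the solution at every step up to a constant fraction of the optimal one.

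## 1 Introduction

A hyperbolic linear network multiplies a tangent vector by $W_N\cdots W_1$ and maps the result to the manifold. At radius $R$ and curvature $K=-\kappa$, this last map stretches transverse errors by
$$S_K(R)=\frac{\sinh(\sqrt\kappa R)}{\sqrt\kappa R}.$$
Li et al. turn this stretching into a step-size ceiling $O(S_K(R)^{-2})$ and an iteration bound whose leading curvature factor is $S_K(R)^2$. Their Proposition 18 shows that the ceiling is attained when $N=1$.

A deeper network has many factorizations of the same solution, and their analysis stays among the nearly balanced ones. For whitened Euclidean data this costs nothing in step size, since balanced minimizers are among the flattest (Mulayoff and Michaeli, 2020). In hyperbolic space it can cost a factor exponential in $\sqrt\kappa R$. The stretching acts only on directions transverse to each target, and an unbalanced network can be made insensitive to some of those directions. This paper measures how much can be gained in this way.

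**Our Contributions.** For whitened, noise-free data we prove the following.

1. A **matching upper and lower bound on the largest stable step** at every depth $N\ge 2$ (Theorem 2). With the tangent data fixed and $K$ varying, the order $S_K(R)^{-2}$ is correct only if two non-parallel targets tie for the largest radius. Depth three can be exponentially worse than both depth two and depth four (Corollary 3).
2. A **matching upper and lower bound on the best condition number**, which governs the local rate (Theorem 5). It assumes a square invertible teacher, more than $d$ inputs in general position and, for the upper bound, width $2d$. Each layer after the third removes the influence of one more distant target, until the $(d+1)$-th, whose influence no depth or width removes.
3. A **convergence theorem far above the ceiling** for two layers and one distant target (Theorem 6). From balanced weights near the solution, gradient descent converges with steps of order $1/(RS_K(R))$, and this order is optimal.

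The Hessian estimates also hold under small label noise (Proposition 7). Complete proofs are in Appendix A.

## 2 Related Work

**Curvature and optimization.** The model and the bounds we examine are those of Li et al. Lezcano-Casado (2020) bounds the smoothness of losses pulled back by the exponential map. Criscitiello and Boumal (2022) prove lower bounds for geodesically convex problems, where no factorization is present.

**Flat minima of linear networks.** Mulayoff and Michaeli (2020) compute the least sharpness for the square loss with whitened data, and Marion and Chizat (2024) estimate it for scalar outputs. The preprint *Minimal Sharpness of Linear Networks* (2026) shows that non-white inputs can make balanced minimizers sharper than the flattest ones, by a factor controlled by the input covariance. Here the inputs are white, and each sample has its own output metric.

The least Hessian trace is known at depth two (Ding et al., 2022), which would also give the order of the least sharpness in our case $N=2$. At greater depth, Gatmiry et al. (2023) treat a single measurement and restricted isometries. Our sharpness lower bound adapts the product-over-layers argument used by them and by Mulayoff and Michaeli. The matching construction iterates a positive map, in the spirit of the adapted norms of Rota and Strang (1960).

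**Conditioning.** Zhao et al. (2024) give upper bounds on the Gauss–Newton condition number at given weights. We optimize over the weights. Our depth-independent obstruction uses the partial-transpose idea of Peres (1996).

**Large steps.** Lemma 1 below is a standard type of stability statement (see Ahn et al., 2022). In Euclidean factorization models, large steps are known to reduce imbalance (Chen and Bruna, 2022; Ghosh et al., 2025). In Theorem 6 they create it. The mechanism resembles the growth of weight norms that tunes the effective step in normalized networks (Wu et al., 2018; Arora et al., 2019), although our loss is not scale invariant.

## 3 Preliminaries

**Network and data.** Fix $K=-\kappa<0$. Write $W_{a:b}=W_b\cdots W_a$ and $A=W_{1:N}$. The loss is
$$\mathcal L(W)=\mathcal F(A)=\frac1{2m}\sum_{i=1}^m d_K\big(\exp_o(A\xi_i),\exp_o(\tilde y_i)\big)^2 .$$
We assume $d_N\ge2$, hidden widths at least $\min(d_0,d_N)$, and $\frac1m\sum_i\xi_i\xi_i^\top=I$. Except in Section 4.4, the labels are noise-free: $\tilde y_i=\Phi\xi_i\neq0$. A *minimizer* is then a tuple $W$ with $W_{1:N}=\Phi$.

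Order the radii $R_i=\|\tilde y_i\|$ so that $R_1\ge\dots\ge R_m$, and put $S_i=S_K(R_i)$. As in Li et al., the tangent data $(\xi_i,\tilde y_i)$ stay fixed when $K$ varies. The symbols $\lesssim$ and $\asymp$ hide constants that depend on these data, but not on $K$, $N$ or the widths. Unmarked matrix norms are Frobenius norms.

**The Hessian at a minimizer.** Let $P_i$ project onto $\tilde y_i^\perp$. The pullback metric at $\tilde y_i$ is $G_i=I+(S_i^2-1)P_i$, so the Hessian of $\mathcal F$ at $\Phi$ is
$$\mathcal H\Delta=\frac1m\sum_iG_i\Delta\xi_i\xi_i^\top,\qquad \mathcal H\succeq I .$$
At a minimizer, $\nabla^2\mathcal L=J^*\mathcal HJ$, where $J(U)=\sum_jW_{j+1:N}U_jW_{1:j-1}$. Its nonzero eigenvalues are those of $\mathcal P_W\mathcal H$. Here $\mathcal P_W=JJ^*$ is the preconditioner of Arora et al. (2018):
$$\mathcal P_W(F)=\sum_{j=1}^NB_jFC_j,\qquad B_j=W_{j+1:N}W_{j+1:N}^\top,\quad C_j=W_{1:j-1}^\top W_{1:j-1}. \tag{1}$$
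Note that $C_1=I$ and $B_N=I$. Call $W$ *regular* if $\mathcal P_W\succ0$.

**Sharpness and conditioning.** The **sharpness** $\lambda(W)$ is the largest eigenvalue of $\mathcal P_W\mathcal H$. The **condition number** $\chi(W)\in[1,\infty]$ is the ratio of its largest to its smallest eigenvalue. Let $\lambda_N^\star$ and $\chi_N^\star$ be their infima over minimizers.

The **largest stable step** $\eta_N$ is the supremum of the constant steps with which the iterates converge to a minimizer from a set of initializations of positive Lebesgue measure.

**Lemma 1** (Stability). *Let $N\ge2$ and $\eta>0$.*

*(a) The initializations from which gradient descent converges to a minimizer with $\eta\lambda(W)>2$ form a null set.*

*(b) Let $W$ be a regular minimizer with $\eta\lambda(W)<2$, and let $\varrho<1$ be the spectral radius of $I-\eta\mathcal P_W\mathcal H$. For each $\varrho'\in(\varrho,1)$, gradient descent converges to a minimizer from a neighborhood of $W$, with $\|A(t)-\Phi\|_{\mathcal H}\le\varrho'^{\,t}\|A(0)-\Phi\|_{\mathcal H}$. This fails for every $\varrho'<\varrho$.*

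The best choice of $\eta$ gives $\varrho=(\chi-1)/(\chi+1)$. Thus $\chi(W)\log(1/\varepsilon)$ is the order of the local iteration count at $W$.

## 4 Main Results

### 4.1 The Largest Stable Step

Let $\theta_{ik}$ be the angle between $\tilde y_i$ and $\tilde y_k$. The metric at target $i$ stretches the direction of target $k$ by
$$\tau_{ik}=\sqrt{1+(S_i^2-1)\sin^2\theta_{ik}} .$$
Two statistics of these numbers suffice:
$$\alpha=\max_k\tau_{k1},\qquad \omega=\max_k\tau_{1k}\tau_{k1}.$$
Set
$$\zeta_N=\begin{cases}S_1\,\omega^{(N-1)/2},&N\text{ odd},\\ S_1\,\alpha\,\omega^{(N-2)/2},&N\text{ even}.\end{cases}$$
Define the curvature-free scales $c_-=(R_m^{N-1}\min_i\|\xi_i\|)^{2/N}$ and $c_+=(R_1^{N-1}\max_i\|\xi_i\|)^{2/N}$.

**Theorem 2** (Optimal step size). *For every $N\ge2$ and $K<0$, both $\lambda_N^\star$ and $2/\eta_N$ lie in the interval*
$$\Big[\frac{Nc_-}{m\,d_0d_N}\,\zeta_N^{2/N},\ \ 4Nc_+\,\zeta_N^{2/N}\Big].$$

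*Proof sketch.* Test layer $j$ with a sample $i_j$. In the product of the $N$ resulting bounds, the weights combine into copies of $\Phi$, leaving $\tau_{i_1i_2}\cdots\tau_{i_{N-1}i_N}S_{i_N}$ up to scale. A factorization that spreads the sharpness evenly over the layers matches the largest such product. Up to $2^{N-1}$, that product is attained by alternating between the farthest target and others.

**Corollary 3** (Curvature exponents). *Let $N\ge2$. If all targets are parallel, then $N\eta_N\asymp S_1^{-2/N}$. Otherwise let $S'$ be the largest $S_k$ among targets not parallel to $\tilde y_1$. Then*
$$N\eta_N\asymp\frac1{S_1S'}\quad(N\text{ even}),\qquad N\eta_N\asymp\frac1{S_1S'}\Big(\frac{S'}{S_1}\Big)^{1/N}\quad(N\text{ odd}).$$

*Proof.* Parallel pairs have $\tau_{ik}=1$, and other pairs have $S_i\sin\theta_{ik}\le\tau_{ik}\le S_i$. So $\alpha=\omega=1$ in the first case, while $\alpha\asymp S'$ and $\omega\asymp S_1S'$ in the second. ∎

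**Remark 4** (Balanced weights pay the full cost). Perturbing only the last layer gives
$$\lambda(W)\ge\frac{S_1^2}{m}\|W_{1:N-1}\xi_1\|^2\ge\frac{R_1^2S_1^2}{m\|W_N\|_{\rm op}^2}.$$
The factor $S_1^2$ is therefore unavoidable when the weights stay bounded as $K$ varies, as they do in the analysis of Li et al.

### 4.2 The Best Local Rate

A larger step need not mean fewer iterations. The local rate follows a different law.

**Theorem 5** (Optimal conditioning). *Let $d_0=d_N=d\ge2$, let $\Phi$ be invertible, and let $m\ge d+1$. Suppose any $d$ of $\xi_1,\dots,\xi_{d+1}$ are linearly independent. For $N\ge2$ put*
$$k_N=\min\big(\max(N-1,2),\,d+1\big).$$
*Then $\chi_N^\star\gtrsim S_{k_N}^2$ at all widths. If all hidden widths are at least $2d$, then $\chi_N^\star\asymp S_{k_N}^2$.*

*Proof sketch.* The $d$ farthest predictions can each be moved radially while the other $d-1$ stay fixed. An inner layer can speed up one such motion, but speeding up two also excites a stiff transverse direction. Once target $d+1$ is included, the only motion that is radial for all of them is a rescaling of $\Phi$. A partial-transpose identity shows that no operator of the form (1) can single out that direction.

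### 4.3 Reaching the Optimal Step from Balanced Weights

The constructions above start at unbalanced weights. In the example with which Li et al. show tightness, adding one layer lets gradient descent find such weights itself.

**Theorem 6** (Convergence above the ceiling). *Let $m=d_0=1$, $\xi_1=1$ and $\Phi=Re_1$, with $\sqrt\kappa R\ge3$. Let $N=2$, with any hidden width, and write $S=S_K(R)$.*

*(a) Suppose that initially $W_2^\top W_2=W_1W_1^\top$ and $\sqrt\kappa\,\|A(0)-\Phi\|\le1/40$. For every constant step $0<\eta\le1/(200RS)$, gradient descent converges to a minimizer. Unless some $A(t)$ is exactly parallel to $e_1$, the limit satisfies $\|W_2\|^2\ge\eta R^2S^2/2$.*

*(b) If $\eta>2/(RS)$, gradient descent converges to a minimizer only from a null set of initializations.*

*Proof sketch.* The loss need not decrease, so we replace it by another function. For $K=-1$, let
$$V=(\|A\|-R)^2-\frac{\|W_2\|^2-\|W_1\|^2}{2\eta}.$$
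We construct a bounded invariant region on which each step lowers $V$ by at least $\frac\eta8\|\nabla\mathcal L\|^2$. Transverse oscillations increase $\|W_2\|$, which reduces the angular step until they die out.

Balanced minimizers have $\|W_2\|^2=R$ and are unstable once $\eta>2/(RS^2)$. Part (a) allows steps larger than this by a factor $S/400$. For $\sqrt\kappa R\ge9$, it covers every exactly balanced initialization that meets the curvature-corrected margin of Li et al., since that margin forces $\|A(0)-\Phi\|<R/S$.

### 4.4 Noisy Labels

**Proposition 7** (Small residuals). *For arbitrary labels, let $A^\star$ be a critical point of $\mathcal F$ with all $A^\star\xi_i\ne0$ and all geodesic residuals at most $1/(2\sqrt\kappa)$. At any factorization of $A^\star$, the Hessian of $\mathcal L$ lies between $\frac13$ and $2$ times the Hessian for the labels $A^\star\xi_i$.*

The bounds on $\lambda_N^\star$ and $\chi_N^\star$ therefore carry over to factorizations of $A^\star$, up to absolute constants, with $A^\star$ in place of $\Phi$.

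## 5 A Worked Example

**Setup.** Take the targets $4e_1$, $3e_2$, $2e_3$ and $(e_1+e_2+e_3)/\sqrt3$ in $\mathbb R^3$. Put $\Phi=(\frac14\sum_i\tilde y_i\tilde y_i^\top)^{1/2}$ and $\xi_i=\Phi^{-1}\tilde y_i$, so that the inputs are white. Use hidden width six.

**Results.** As $\kappa\to\infty$, each quantity below grows as $\exp((c+o(1))\sqrt\kappa)$. The table lists $c$.

| Depth $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\lambda$ and $\chi$ at balanced minimizers | 8 | 8 | 8 | 8 | 8 | 8 |
| Least sharpness $\lambda_N^\star$ | 8 | 7 | 22/3 | 7 | 36/5 | 7 |
| Least condition number $\chi_N^\star$ | 8 | 6 | 6 | 4 | 2 | 2 |

The first row and column follow from (4) below, because there $\mathcal P_W$ is positive definite and independent of $K$. The other entries come from Theorems 2 and 5.

**Scope and limitations.** All results concern constant steps. Theorem 5 is local, and its minimizers need not be the flattest ones. Theorem 6 treats one sample and two layers, and gives no rate. When many targets in general position lie near the largest radius, the possible gains are small. In that case our lower bounds show that the factor $S_K(R)^2$ is close to optimal over all factorizations.

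## 6 Conclusion

For one layer, the farthest target sets both the stable step and the local rate. With more layers and noise-free data, the two separate. The step is set by the farthest target and the farthest one not parallel to it. For generic square problems, depth and width improve the local rate down to a limit set by the $(d+1)$-th farthest target. Whether gradient descent can use the optimal step from balanced weights at every depth remains open.

## References

K. Ahn, J. Zhang, and S. Sra. Understanding the unstable convergence of gradient descent. *ICML*, 2022.

S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. arXiv:1810.02281, 2018.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. arXiv:2206.04172, 2022.

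C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756, 2022.

K. Gatmiry, Z. Li, C.-Y. Chuang, S. Reddi, T. Ma, and S. Jegelka. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.

A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

M. Lezcano-Casado. Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.

Z. Li, T. Iyadomi, L. Jones, S. He, M. Syed, W. Chang, and B. Xiong. The influence of curvature on deep linear networks on Riemannian manifolds. Manuscript.

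P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. arXiv:2405.13456, 2024.

*Minimal Sharpness of Linear Networks.* arXiv:2612.07630, 2026.

R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.

A. Peres. Separability criterion for density matrices. *Physical Review Letters*, 77:1413–1415, 1996.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

X. Wu, R. Ward, and L. Bottou. WNGrad: Learn the learning rate in gradient descent. arXiv:1803.02865, 2018.

J. Zhao, S. P. Singh, and A. Lucchi. Theoretical characterisation of the Gauss–Newton conditioning in neural networks. arXiv:2411.02139, 2024.

## A Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of the Stability Lemma

**Part (a).** The update map $\Gamma=\mathrm{id}-\eta\nabla\mathcal L$ is real-analytic. For any $s>0$, scaled coordinate maps give a minimizer with $C_N=s^2I$ if $d_0\le d_N$, or with $B_1=s^2I$ otherwise. There, every nonzero Hessian eigenvalue is at least $s^2$. Taking $s^2>1/\eta$ shows that $\det D\Gamma\not\equiv0$. Hence $\Gamma$ is a local diffeomorphism off a null set, and preimages of null sets are null.

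Let $W$ be a minimizer with $\eta\lambda(W)>2$. Write vectors as $z=z_u+z_c$, where $z_u$ lies in the span $E_u\neq0$ of the eigenvectors of the symmetric map $D\Gamma(W)$ with eigenvalues of modulus above one, and $z_c\perp E_u$. Choose $\epsilon>0$ so that these moduli are at least $1+3\epsilon$.

On a small closed ball around $W$, the map $\Gamma-D\Gamma(W)$ is $\epsilon$-Lipschitz for the norm $\max(\|z_u\|,\|z_c\|)$. If two points of the ball differ by $z$ with $\|z_u\|\ge\|z_c\|$, their images differ by $z^+$ with
$$\|z_u^+\|\ge(1+2\epsilon)\|z_u\|\ge\|z_c^+\|.$$
For $z\ne0$, the two orbits cannot both stay in the ball. The closed set of points whose orbits stay in the ball thus meets each translate of $E_u$ at most once, and is null by Fubini's theorem.

The interiors of countably many such balls cover all minimizers with $\eta\lambda>2$. An orbit converging to one of these minimizers eventually enters one of the corresponding null sets. This proves (a).

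**Part (b).** Near $W$, the error $E=A-\Phi$ satisfies
$$E^+=(I-\eta\mathcal P_{W(t)}\mathcal H)E+O(\|E\|^2),$$
and the weights move by $O(\|E\|)$. The map $I-\eta\mathcal P_W\mathcal H$ is self-adjoint for the $\mathcal H$-inner product and has norm $\varrho$. So $E$ contracts by $\varrho'$ on a small ball around $W$. The total movement is then $O(\|E(0)\|)$, so orbits starting close enough stay in the ball and converge.

Since $J$ is onto, $E(0)$ can be any small matrix. Taking it along an extremal eigenvector rules out $\varrho'<\varrho$. ∎

### A.2 Proof of the Optimal Step Size

Define
$$Z_N=\max_{i_1,\dots,i_N}\tau_{i_1i_2}\cdots\tau_{i_{N-1}i_N}S_{i_N}.$$
We use $\|G_i^{1/2}\tilde y_k\|=R_k\tau_{ik}$ and $\|G_i^{1/2}\|_{\rm op}=S_i$.

**Step 1: Every minimizer is sharp.** The Hessian has rank at most $d_0d_N$, so
$$d_0d_N\,\lambda(W)\ge\operatorname{tr}\nabla^2\mathcal L=\frac1m\sum_{j,i}\|W_{1:j-1}\xi_i\|^2\,\|G_i^{1/2}W_{j+1:N}\|^2 .$$
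Take a sequence attaining $Z_N$, and keep only the term $i=i_j$ for layer $j$. For $j<N$,
$$\|G_{i_j}^{1/2}W_{j+1:N}\|\,\|W_{1:j}\xi_{i_{j+1}}\|\ge\|G_{i_j}^{1/2}\Phi\xi_{i_{j+1}}\|\ge R_m\tau_{i_ji_{j+1}}.$$
The two unpaired factors are $\|\xi_{i_1}\|$ and $\|G_{i_N}^{1/2}\|\ge S_{i_N}$. The product of the $N$ retained terms is therefore at least $c_-^NZ_N^2$. By the AM–GM inequality,
$$\lambda(W)\ge\frac{Nc_-}{md_0d_N}Z_N^{2/N}. \tag{2}$$

**Step 2: A flat minimizer.** Let $\mathcal V$ be the range of $\Phi$, and let $\bar G_i$ be the compression of $G_i$ to $\mathcal V$. Put $t=c_+Z_N^{2/N}$ and $x_{0,i}=\|\xi_i\|^2$. For $1\le j<N$, define positive definite operators on $\mathcal V$ by
$$M_j=\frac1{tm}\sum_ix_{j-1,i}\bar G_i,\qquad x_{j,k}=\tilde y_k^\top M_j\tilde y_k=\frac1{tm}\sum_ix_{j-1,i}R_k^2\tau_{ik}^2 .$$
Embed $\mathcal V$ isometrically in each hidden layer, and set
$$W_1=M_1^{1/2}\Phi,\qquad W_j=M_j^{1/2}M_{j-1}^{-1/2}\ \ (1<j<N),\qquad W_N=M_{N-1}^{-1/2},$$
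extended by zero. Then $W_{1:N}=\Phi$ and $\|W_{1:j}\xi_i\|^2=x_{j,i}$.

The Hessian form on a perturbation $U_j$ of layer $j$ alone is at most
$$\frac1m\sum_ix_{j-1,i}\,\|G_i^{1/2}W_{j+1:N}U_j\|^2 .$$
For $j<N$ we have $W_{j+1:N}=M_j^{-1/2}$, so this is at most $t\|U_j\|^2$. For $j=N$ it is at most $\|U_N\|^2$ times
$$\frac1m\sum_ix_{N-1,i}S_i^2=\frac{t^{1-N}}{m^N}\sum_{i_1,\dots,i_N}\|\xi_{i_1}\|^2S_{i_N}^2\prod_{j<N}R_{i_{j+1}}^2\tau_{i_ji_{j+1}}^2\le t^{1-N}c_+^NZ_N^2=t .$$
Hence $\|\mathcal H^{1/2}J(U)\|\le\sqrt t\sum_j\|U_j\|$, and
$$\lambda(W)\le Nt=Nc_+Z_N^{2/N}. \tag{3}$$

**Step 3: Making it regular.** If $d_0\le d_N$, each hidden layer has room for an additional copy of $\ker\Phi$. Let $W_1$ send $\epsilon$ times the kernel component of the input to this copy. Let the inner layers act on it by $\epsilon I$, and let $W_N$ annihilate it. The product is still $\Phi$, and now $C_N\succ0$.

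If $d_N<d_0$, add instead a copy of $\mathcal V^\perp$ that receives nothing from $W_1$ and on which all later layers act by $\epsilon I$. Then $B_1\succ0$.

In both cases we obtain regular minimizers that tend to $W$ as $\epsilon\to0$. By Lemma 1, $2/\eta_N$ lies between the right-hand sides of (2) and (3), as does $\lambda_N^\star$.

**Step 4: Evaluating $Z_N$.** It remains to show $\zeta_N\le Z_N\le2^{N-1}\zeta_N$.

For the lower bound with $N$ odd, use the sequence $1,k,1,\dots,k,1$, where $k$ attains $\omega$. For $N$ even, put an index attaining $\alpha$ in front of such a sequence.

For the upper bound, write $T_i=(S_i^2-1)^{1/2}\le T_1$ and $s_i=\sin\theta_{1i}$. Since $\sin\theta_{ik}=\|P_i-P_k\|_{\rm op}\le s_i+s_k$, we have
$$\tau_{ik}\le\tau_{i1}+T_is_k .$$
Let $v_1(i)=S_i$ and $v_{n+1}(i)=\max_k\tau_{ik}v_n(k)$, so that $Z_n=\max_iv_n(i)$. Put $Y_n=\max_kT_1s_kv_n(k)$. Then
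$$v_{n+1}(i)\le\tau_{i1}Z_n+(T_i/T_1)Y_n .$$
Using $T_1s_i\le\tau_{1i}$ and $T_is_i\le\tau_{i1}$ gives
$$Z_{n+1}\le\alpha Z_n+Y_n,\qquad Y_{n+1}\le\omega Z_n+\alpha Y_n .$$

We have $Z_1=\zeta_1$. Also $Y_1\le S_1\alpha=\zeta_2$, because $s_kS_k\le\tau_{k1}$. Next, $\tau_{k1}\le\tau_{1k}$ implies $\alpha^2\le\omega$, hence $\alpha\zeta_n\le\zeta_{n+1}$. Finally, $\omega\zeta_n=\zeta_{n+2}$. Induction now gives $Z_n\le2^{n-1}\zeta_n$ and $Y_n\le2^{n-1}\zeta_{n+1}$. ∎

### A.3 Proof of the Optimal Conditioning

**Step 1: Coordinates.** Let $X=[\xi_1\cdots\xi_d]$ and $Y=\Phi X$. Write perturbations of $\Phi$ as $\Delta=YDX^{-1}$, and put $z_i=X^{-1}\xi_i$. The form $h(D)=\langle\Delta,\mathcal H\Delta\rangle$ satisfies
$$h(D)\asymp\|D\|^2+\sum_iS_i^2\operatorname{dist}(Dz_i,\mathbb Rz_i)^2 .$$
Decompose $D=O+Z+sI$, with $O$ off-diagonal and $Z$ diagonal and traceless. We claim
$$h(D)\asymp\sum_{a\ne b}S_b^2O_{ab}^2+S_{d+1}^2\|Z\|^2+s^2. \tag{4}$$

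For $i\le d$ we have $z_i=e_i$, and these terms give the first sum. For $i>d$ the distance is $\lesssim\|O\|+\|Z\|$, and $S_i\le S_{d+1}\le S_b$. This gives the upper estimate.

By general position, $z=z_{d+1}$ has no zero entry, so $Zz\in\mathbb Rz$ forces $Z=0$. Thus
$$\|Z\|\lesssim\operatorname{dist}(Zz,\mathbb Rz)\lesssim\operatorname{dist}(Dz,\mathbb Rz)+\|O\|,$$
which gives the lower estimate.

The decomposition is orthogonal, so the dual form of $h$ satisfies
$$h^*(F)\asymp\sum_{a\neq b}S_b^{-2}F_{ab}^2+S_{d+1}^{-2}\sum_aF_{aa}^2+(\operatorname{tr}F)^2. \tag{5}$$
In the same dual coordinates, $\mathcal P_W$ is the form
$$p(F)=\sum_j\operatorname{tr}(F^\top\hat B_jF\hat C_j),\qquad \hat B_j=Y^{-1}B_jY^{-\top},\quad\hat C_j=X^\top C_jX .$$
The extreme values of $p/h^*$ are the extreme eigenvalues of $\mathcal P_W\mathcal H$. In particular,
$$(\lambda/\chi)\,h^*\le p\le\lambda h^*. \tag{6}$$

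**Step 2: A lower bound at every depth.** Let $E_{ab}$ denote the matrix units. Since $\hat B_j$ and $\hat C_j$ are symmetric, the bilinear form of $p$ satisfies
$$p(E_{11},E_{22})=\sum_j(\hat B_j)_{12}(\hat C_j)_{12}=p(E_{12},E_{21}).$$
Polarization and $p\ge0$ give
$$p(E_{11}+E_{22})\le p(E_{11}-E_{22})+p(E_{12}+E_{21}).$$
By (5) and (6), the left side is $\gtrsim\lambda/\chi$. Both matrices on the right are traceless, so the right side is $\lesssim\lambda S_{d+1}^{-2}$. Hence $\chi\gtrsim S_{d+1}^2$.

**Step 3: A lower bound at small depth.** Suppose $k=k_N\le d$. Then $k\ge2$, $k\ge N-1$ and $N\le d+1$. Put $\beta_{ja}=(\hat B_j)_{aa}$ and $\gamma_{jb}=(\hat C_j)_{bb}$, so that $p(E_{ab})=\sum_j\beta_{ja}\gamma_{jb}$. By (5) and (6),
$$\beta_{ja}\gamma_{jb}\lesssim\lambda S_k^{-2}\qquad\text{for all }j\text{ and distinct }a,b\le k. \tag{7}$$
Also, each $a\le k$ has a layer $j(a)$ with $\beta_{j(a)a}\gamma_{j(a)a}\gtrsim\lambda/\chi$.

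The diagonal entries of $\hat C_1=X^\top X$ and $\hat B_N=Y^{-1}Y^{-\top}$ are $\asymp1$. So if some $j(a)$ equals $1$ or $N$, then (7) gives $\chi\gtrsim S_k^2$.

Otherwise, at least $N-1$ indices are assigned to $N-2$ layers, so two indices $a\ne b$ share a layer $j$. Then
$$(\lambda/\chi)^2\lesssim(\beta_{ja}\gamma_{ja})(\beta_{jb}\gamma_{jb})=(\beta_{ja}\gamma_{jb})(\beta_{jb}\gamma_{ja})\lesssim\lambda^2S_k^{-4},$$
and again $\chi\gtrsim S_k^2$.

**Step 4: Realizing preconditioners at width $2d$.** Take positive definite $d\times d$ matrices $B^\circ_1,\dots,B^\circ_{N-1}$ and $C^\circ_2,\dots,C^\circ_N$. For $s>0$, put $Q_j=s(B_j^\circ)^{1/2}$. Put $L_j=(C^\circ_{j+1})^{1/2}$ for $j\le N-2$, and $L_{N-1}=s(C_N^\circ)^{1/2}$. Define
$$W_1=\begin{pmatrix}L_1\\0\end{pmatrix},\quad W_j=\begin{pmatrix}L_jL_{j-1}^{-1}&0\\0&Q_j^{-1}Q_{j-1}\end{pmatrix},\quad W_N=\begin{pmatrix}\Phi L_{N-1}^{-1}&Q_{N-1}\end{pmatrix},$$
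padding with zeros at larger widths.

For $1\le j<N$ we get $W_{1:j}=\binom{L_j}{0}$ and $W_{j+1:N}=(\Phi L_j^{-1}\ \ Q_j)$, so $W$ is a minimizer. As $s\to\infty$, the operator $s^{-2}\mathcal P_W$ tends to (1) with the prescribed factors $B_j^\circ,C_j^\circ$.

The condition number is scale invariant, and it is continuous at positive definite operators. To bound $\chi_N^\star$ we may therefore choose all factors except $C_1$ and $B_N$ freely among positive semidefinite matrices, provided the resulting form is positive definite.

**Step 5: The upper bound.** Let $n=\min(N-2,d)$. Choose
$$\hat C_N=\operatorname{diag}(S_1^{-2},\dots,S_d^{-2}),\qquad\hat B_1=S_2^{-2}E_{11}.$$
For $1\le a\le n$, choose $\hat B_{a+1}=S_{d+1}^{-2}E_{aa}$ and $\hat C_{a+1}=E_{aa}$. Set the remaining free factors to zero. Then
$$p(F)\asymp\sum_{a,b}S_b^{-2}F_{ab}^2+S_2^{-2}\sum_bF_{1b}^2+S_{d+1}^{-2}\sum_{a\le n}F_{aa}^2 .$$
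Comparison with (5) gives $p\lesssim h^*$.

Every $F_{aa}^2$ has coefficient at least $S_{k_N}^{-2}$ in this expression. For $N=2$, the second sum supplies this when $a=1$, and the first when $a\ge2$. For $N\ge3$ we have $k_N=n+1$; the third sum supplies it when $a\le n$, and the first when $a>n$. Hence $p\gtrsim S_{k_N}^{-2}h^*$, and $\chi_N^\star\lesssim S_{k_N}^2$. ∎

### A.4 Proof of Convergence above the Ceiling

The substitution $(W,R,\eta)\mapsto(\kappa^{1/4}W,\sqrt\kappa R,\eta/\sqrt\kappa)$ reduces the theorem to $\kappa=1$. In part (a) we then have $R\ge3$ and $\eta\sinh R\le1/200$.

**Step 1: Reduction to a plane.** Balancedness gives $W_1=wv$ and $W_2=uv^\top$, with $\|v\|=1$ and $\|u\|=w>0$. Gradient descent preserves the form $(wv,uv^\top)$. With $g=\nabla\mathcal F(wu)$, it reads
$$u^+=u-\eta wg,\qquad w^+=w-\eta\langle u,g\rangle .$$
By symmetry, $u$ stays in a fixed plane containing $e_1$. Let $(r,\theta)$ be the polar coordinates of $A=wu$ in that plane. Reflecting if necessary, we take $\theta\ge0$ at each step. Put
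$$U=\|u\|^2,\qquad b=U-w^2,\qquad M=U\sin\theta,\qquad x=r-R .$$

**Step 2: The gradient.** The geodesic residual $D$ satisfies
$$\cosh D=\cosh x+\sinh r\sinh R\,(1-\cos\theta). \tag{8}$$
Write $\nu=D/\sinh D\le1$, $q=\partial_\theta\mathcal F$ and $p=\partial_r\mathcal F$. Then
$$q=\nu\sinh r\sinh R\sin\theta,\qquad p=\nu\sinh x+\psi,\qquad\psi=q\coth r\tan(\theta/2).$$
From (8) and $D\ge|x|$,
$$|x|\ge\nu\sinh|x|=\tanh|x|\,(D\coth D-\psi\tanh r)\ge|x|-\psi .$$
So $\delta=p-x$ lies in $[0,2\psi]$.

Equation (8) also gives $\sinh r\sinh R\sin^2(\theta/2)\le\sinh^2(D/2)$. Together with $|\partial_rD|\le1$, this yields
$$q\le\frac{D\sqrt{\sinh r\sinh R}}{\cosh(D/2)}\le2\sqrt{\sinh r\sinh R},\qquad|p|\le D\le r+R. \tag{9}$$

**Step 3: A region and one-step formulas.** Put $\bar U=6\eta\sinh^2R$. Let $\Omega$ be the set of states with $w>0$, $b\ge0$, $\theta<\pi/2$ and

- (i) $M\le1/40$;
- (ii) $b+M\le\bar U+1$;
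- (iii) $r\ge1$ and $r\cos\theta\le R+\frac12$.

The initialization lies in $\Omega$, since there $b=0$ and $M=r\sin\theta\le\|A(0)-\Phi\|$.

On $\Omega$, the identity $r^2=Uw^2$ gives $w^2\le r\le U$. Thus $\sin\theta\le1/40$ and $r(1-\cos\theta)\le M^2$. It follows that $r\le R+1$ and $\sinh r\le3\sinh R$. Using (9), $U\le\bar U+R+2$ and $2R+1\le0.7\sinh R$, we obtain
$$\eta q\le\tfrac1{50},\qquad\eta|p|\le\tfrac1{200},\qquad\eta U\le\tfrac1{200},\qquad0\le\delta\le2q\sin\theta\le\frac q{20U}. \tag{10}$$
Since $p=x+\delta$ and $x\le1$, also $\eta Up\le1/100$.

Put $\beta=\eta rp/U$ and $\sigma=\eta q/U$, so that $|\beta|\le1/200$ and $\sigma\le1/50$. In the polar frame $(\hat r,\hat\theta)$,
$$u^+=\sqrt U\big((1-\beta)\hat r-\sigma\hat\theta\big),\qquad w^+=w(1-\eta Up/r).$$
Hence $w^+>0$ and $|\theta^+|<\pi/2$. Expanding squares gives
$$b^+=(1-\eta^2p^2)\,b+U\sigma^2\ge0. \tag{11}$$
Moreover, $r^+=(r-\eta Up)\sqrt{(1-\beta)^2+\sigma^2}$. The square root exceeds $1-\beta$ by at most $\sigma^2/(2(1-\beta))$, so
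$$r^+=r-\gamma p+z,\qquad 0\le z\le U\sigma^2\le\tfrac1{2500}, \tag{12}$$
where $\gamma=\eta\big(U(1-\beta)+w^2\big)$ lies in $[0.99\,\eta U,\ 3\eta U]$.

**Step 4: $\Omega$ is invariant.**

*Condition (i).* Put $s=(\eta/U)\,\nu\sinh r\sinh R\cos\theta$. Then $\sigma=s\tan\theta$ and
$$M^+=M\,|1-\beta-s|\sqrt{(1-\beta)^2+\sigma^2}. \tag{13}$$
If $1-\beta-s<0$, then $M|1-\beta-s|\le Ms\le\eta q$. So $M^+\le\frac1{50}(1+\frac1{200}+\frac1{50})<\frac1{40}$.

For the other case we use $-\beta\le0.4s$. This is clear when $r\ge R$, since then $p\ge0$. When $r<R$, it follows from $-p\le\nu\sinh(R-r)\le\nu e^{-1}\sinh R$ and $r\le\sinh r$. So if $1-\beta-s\ge0$,
$$M^+\le M(1-0.6s)(1+0.5s)\le M(1-s/10). \tag{14}$$

*Condition (ii).* If $U\le\bar U$, then (11) gives $b^++M^+\le\bar U+\frac1{2500}+\frac1{40}$.

If $U>\bar U$, then $s\le3\eta\sinh^2R/U\le\frac12$, so (14) applies. Also
$$U\sigma^2=\frac{s^2M^2}{U\cos^2\theta}\le\frac{sM}{10}.$$
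Hence $b^++M^+\le b+M$.

*Condition (iii), lower bound.* If $r\ge2$, then (12) gives $r^+\ge2-\frac3{100}$. If $r<2$, then
$$p=\nu\cosh r\cosh R\,(\tanh r-\tanh R\cos\theta)<0,$$
because $\tanh2<0.97<\tanh3\cos\theta$. So $r^+\ge r$.

*Condition (iii), upper bound.* If $r<R$, then $p\ge x$ and $\gamma\le1$ give $r^+\le R+z$.

If $r\ge R$, then $p\ge\psi\ge q\tan(\theta/2)$, so $\beta\ge3\sigma\tan(\theta/2)\ge\sigma\tan\theta$. Therefore
$$r^+\cos\theta^+=r\cos\theta\,(1-\eta Up/r)(1-\beta+\sigma\tan\theta)\le r\cos\theta .$$

**Step 5: Descent.** By invariance, $x^+\le1$. So (12) gives $(x^+)^2\le(x-\gamma p)^2+2z$. Substituting $x=p-\delta$, and using (10) and $\eta\le1/2000$, we get
$$(x^+)^2-x^2\le-\gamma(1-\gamma)p^2+\gamma\delta^2+2z\le-\frac34\eta Up^2+\frac{\eta q^2}{100U}.$$
By (11) and $b\le U$, we have $b^+-b\ge\eta^2(q^2/U-Up^2)$. Hence $V=x^2-b/(2\eta)$ satisfies
$$V^+-V\le-\frac\eta4\Big(Up^2+\frac{q^2}U\Big)\le-\frac\eta8\|\nabla\mathcal L\|^2,$$
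where the last step uses $\|\nabla\mathcal L\|^2=(U+w^2)p^2+q^2/U$.

**Step 6: The limit.** On $\Omega$, the function $V$ is bounded below and $1\le U\le1/\eta$. So $\sum_tp^2$ and $\sum_tq^2$ are finite.

Since $r\ge1$ and $D\le2R+1$, the convergence $q\to0$ forces $\theta\to0$. Also $x=p-\delta\to0$. By (11), the increments of $b$ are absolutely summable, so $b$ converges. The pair $(r,b)$ determines $(U,w)$ continuously. The weights therefore converge to a minimizer.

If $M$ is never zero, (13) gives $M^+/M\to|1-\eta\sinh^2R/U_\infty|$. Since $M\to0$, this limit is at most one. Thus $U_\infty\ge\eta\sinh^2R/2$, which completes part (a).

**Step 7: Part (b).** At any minimizer, the Hessian block of $W_2$ has norm $S^2\|W_1\|^2$. The block of $W_1$ has norm at least $\|W_2\|_{\rm op}^2\ge R^2/\|W_1\|^2$. Taking the geometric mean gives $\lambda(W)\ge RS$, and Lemma 1(a) applies. ∎

### A.5 Proof of the Small-Residual Proposition

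By scaling, take $\kappa=1$. Since $\nabla\mathcal F(A^\star)=0$, the Hessian of $\mathcal L$ is $J^*\nabla^2\mathcal F(A^\star)J$. It suffices to compare the contributions of one sample.

Let $c(t)=\exp_o(a+t\Delta)$, where $a=A^\star\xi_i$. This curve lies in a totally geodesic plane with metric $dr^2+\sinh^2r\,d\theta^2$. Along a straight line in the tangent space, $r''=r\theta'^2$ and $\theta''=-2r'\theta'/r$.

Let $v=(v_1,v_2)$ be the velocity of $c$ in the orthonormal polar frame. Its covariant acceleration is then
$$\Big(-\big(\coth r-r/\sinh^2r\big)v_2^2,\ \ 2\big(\coth r-1/r\big)v_1v_2\Big).$$
Both bracketed coefficients lie in $[0,1]$, so the acceleration has norm at most $(v_2^4+4v_1^2v_2^2)^{1/2}\le\frac2{\sqrt3}\|v\|^2$.

At residual $D\le\frac12$, half the squared distance has gradient of norm $D$ and Hessian eigenvalues in $[1,D\coth D]$. Its second derivative along $c$, divided by $\|v\|^2$, therefore lies in
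$$\Big[1-\tfrac1{\sqrt3},\ \tfrac12\coth\tfrac12+\tfrac1{\sqrt3}\Big]\subset\big[\tfrac13,2\big].$$
For the label $A^\star\xi_i$, the same second derivative equals $\|v\|^2$. ∎
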